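# Few pieces suffice: how many causal pieces does a spiking neural network need to fit its data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of causal pieces that contain training samples has been proposed as a measure of what a spiking neural network (SNN) can learn. We ask how small this number can be for a network that fits its data, when width, depth and weights are unrestricted.

We first prove a dichotomy for analytic synaptic kernels. Unless the derivative of the kernel is a single exponential, networks with *one* causal piece are universal approximators. This covers every leaky integrate-and-fire (LIF) neuron with exponential synapses, so the known approximation bound in terms of causal pieces survives no leak, however weak.

For non-leaky (nLIF) neurons, we characterise the minimal number of pieces exactly by a condition on convex hulls. For $m$ random inputs with $d\ge2$ degrees of freedom and random labels, it is $\Theta(m^{2/(d+1)})$, whereas excitatory SNNs and ReLU networks need $\Omega(m/\log m)$. With at most $k\ge1$ inhibitory synapses per neuron, it is $m/k+m^{2/(d+1)}$ up to a logarithmic factor. As a consequence, we obtain a sharp bound on the validation error that does not depend on the size of the network.

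## 1 Introduction

SNNs in which every neuron fires at most once compute with spike times and can be trained with exact gradients [4–6]. To analyse them, Dold and Petersen [1] introduced *causal pieces*: regions of the input space on which the same spikes cause the same neurons to fire. They proved that an nLIF network with $p$ pieces has approximation error at least of order $p^{-2}$. In their experiments they count only the pieces that contain a training sample, which we call *occupied*, and find that this count correlates with accuracy. They suggest that their bound may extend to leaky neurons, and that counts on training and validation data may shed light on generalisation.

Later work has asked how *many* pieces a given architecture can have. Singh, Montúfar and Kutyniok [2] give upper and lower bounds for positive weights and linearly rising potentials. Dold, Elbrächter and Petersen [3] give upper bounds for signed weights. They also observe that the bound of [1] holds for any model that becomes affine on each piece after a change of variables. Universality theorems for single-spike networks [6–8] do not keep the number of pieces bounded, and the capacity bounds of [8,9] grow with the size of the network.

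Here we ask the opposite question: **how few pieces can a data set occupy in a network that fits it?** The answer determines what a small piece count can prove about a network. To our knowledge, the question has not been studied.

For all analytic kernels outside one explicit family, the answer is one piece (Theorem 1). This is a converse to the observation in [3], and it rules out the suggested extension to LIF neurons. For nLIF neurons, which belong to the exceptional family, we give an exact geometric formula (Theorem 2) and its order of growth on random data (Theorem 3). We then determine how it depends on the amount of inhibition (Theorem 4).

We use several existing ideas. The exponential coordinates for nLIF neurons are Mostafa's [4]. Encoding analogue values by offsets from a reference spike goes back to Maass [7], and the density of ridge functions is due to Leshno et al. [10]. Our geometric condition describes a decision list [11] of convex sets, related to the nested differences of [12]. The exponent $2/(d+1)$ is that of Dalal's count of convex layers [13], and we match it from below using Bronshtein's entropy bound [14].

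Section 2 gives the definitions and Section 3 the results. All proofs are in the Appendix.

## 2 Methods

We consider fully connected feedforward networks without delays or biases. The threshold is normalised to $1$.

> **Definition 1 (Kernel and network).** A *kernel* is a function $K$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and is real analytic on $[0,\infty)$ with right derivative $K'(0)>0$. Its *rise time* is
> $$\rho=\sup\{s: K'>0\text{ on }[0,s]\}\in(0,\infty].$$
> A neuron with weights $w_j\in\mathbb R$ and presynaptic spike times $t_j\in\mathbb R\cup\{\infty\}$ has potential $u(t)=\sum_{t_j<\infty}w_jK(t-t_j)$. It fires at $\inf\{t:u(t)=1\}$, where $\inf\emptyset=\infty$. A network consists of layers of such neurons and receives inputs $(t_0,\dots,t_d)\in\mathbb R^{d+1}$, $d\ge1$.

The nLIF kernel is $1-e^{-s/\tau_{\rm s}}$. The LIF kernels are the multiples of $e^{-s/\tau_{\rm m}}-e^{-s/\tau_{\rm s}}$ that are positive for $s>0$, together with the positive multiples of $se^{-s/\tau_{\rm s}}$ for equal time constants.

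> **Definition 2 (Occupied causal pieces).** The *causal set* of a neuron consists of all neurons of the previous layer that fire strictly before it. It is empty if the neuron is silent. The *causal pattern* of an input lists the causal sets of all neurons. A *causal piece* is the set of inputs with a given pattern, and it is *occupied* by a set $X$ if it meets $X$.

As in [1], a presynaptic neuron belongs to a causal set even if its weight is zero. As in [2], we record all neurons. This amounts to intersecting the pieces that [1] associates with the individual layers. Section 3.6 treats the coarser count of the output layer alone.

For classification we use first-to-spike decoding with two output neurons. The label is $+1$ if the first fires strictly before the second, and $-1$ otherwise. A network *fits* $y:X\to\{\pm1\}$ if it produces these labels.

For nLIF networks we replace every time $t$ by $e^{t/\tau_{\rm s}}$. A common shift of the input times changes neither patterns nor labels. We can therefore normalise the inputs $x_j=e^{t_j/\tau_{\rm s}}$ to lie in the $d$-dimensional simplex
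$$\Delta=\{x\in(0,\infty)^{d+1}:x_0+\dots+x_d=1\}.$$
Convexity always refers to these coordinates.

> **Definition 3 (Stacking).** A *stacking* of length $p$ of a finite set $X\subset\Delta$ is an ordered partition $(X_1,\dots,X_p)$ with $\operatorname{conv}(X_i)\cap X_j=\emptyset$ whenever $i<j$. It is *compatible* with $y$ if for every $i$ there is an affine function $g_i$ such that, on $X_i$, $y=+1$ exactly where $g_i>0$.

The convex hull of a part may cover earlier parts, but not later ones.

The *convex layers* of $X$ are obtained by repeatedly removing the vertices of the convex hull. We write $D(X)$ for their number. A set with $D(X)=1$ is in *convex position*.

## 3 Results

### 3.1 With a leak, one causal piece is enough

Call a kernel *rigid* if $K'(s)=Ae^{-bs}$ for $s>0$, with $A>0$ and $b\in\mathbb R$. Up to scaling, $b>0$ gives the nLIF kernel and $b=0$ gives the linear kernel of [2]. No LIF kernel is rigid.

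> **Theorem 1 (Dichotomy).** Let $\Omega$ be a compact set of inputs with $t_0=0$ and $t_j<\rho$ for all $j$.
>
> **(a)** Suppose that $K$ is not rigid. For every $g\in C(\Omega)$ there are a depth $L$ and a latency $c$ with the following property. For every $\varepsilon>0$ there is a network $\Phi$ of depth $L$ such that $\Omega$ lies in a single causal piece and
> $$\sup_\Omega|\Phi-(g+c)|<\varepsilon .$$
> Moreover, every labelling of a finite subset of $\Omega$ is fitted by a five-layer network with one occupied piece.
>
> **(b)** For LIF kernels, the approximating networks in (a) can in addition be chosen to have at most $2^{2(d+1)^2}$ pieces on all of $\mathbb R^{d+1}$.
>
> **(c)** Suppose that $K$ is rigid. On each piece on which an output $\Phi$ fires, $e^{b\Phi}$ is a linear function of $e^{bt_0},\dots,e^{bt_d}$ if $b\neq0$, and $\Phi$ is affine if $b=0$.

The condition on $\Omega$ says that no input lags the reference spike $t_0$ by the rise time or more. It holds for every bounded input window if the reference spike comes last. It also holds for every bounded window once the leak is weak enough, because $\rho\to\infty$ as $\tau_{\rm m}\to\infty$.

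Neither $L$ nor $c$ depends on $\varepsilon$. The fixed target $g+c$ is thus approximated arbitrarily well with a bounded number of pieces. So the approximation bound of [1] has no analogue for LIF networks, whether pieces are counted on the domain of approximation or globally.

From now on, all SNNs are nLIF networks.

### 3.2 Without a leak, convex hulls determine the minimal number of pieces

For finite $X\subset\Delta$, let $p^*(X,y)$ be the least number of occupied pieces among all networks that fit $y$.

> **Theorem 2 (Exact formula).** A partition of $X$ is induced by the causal pieces of some network if and only if its parts can be ordered into a stacking. Furthermore,
> $$p^*(X,y)=\text{the least length of a stacking compatible with }y.$$
> The minimum is attained with two spiking layers, and $p^*(X,y)\le D(X)+1$ for every $y$.

Depth beyond two layers can increase the maximal number of pieces, but it produces no partition of a data set that a sufficiently wide two-layer network cannot.

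### 3.3 An occupied piece stores polynomially many bits

Let $\mathcal N_p(X)$ be the number of labellings with $p^*(X,y)\le p$. Then $\log_2\mathcal N_p(X)$ is the number of bits that networks with $p$ occupied pieces can store about $X$.

> **Theorem 3 (Capacity).** Let $d\ge2$, and let $X$ consist of $m$ independent samples from a bounded density on $\Delta$. There are $c,C>0$, depending only on $d$ and the density bound, such that the following holds with probability tending to one as $m\to\infty$. For all $p\ge2$,
> $$c\min\{m,\;p\,m^{\frac{d-1}{d+1}}\}\le\log_2\mathcal N_p(X)\le C\min\{m,\;p\,m^{\frac{d-1}{d+1}}\}.$$
> Moreover,
> $$c\,m^{\frac2{d+1}}\le p^*(X,y)\le C\,m^{\frac2{d+1}} .$$
> Here the upper bound holds for every labelling, and the lower bound for all but a fraction $2^{-m/2}$ of them.

Random labels thus cost of order $m^{2/3}$ pieces with three input neurons and $m^{1/2}$ with four. The exponent tends to zero as the input dimension grows.

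### 3.4 Saving pieces requires inhibition

The *inhibitory fan-in* of a network is the largest number of negative weights entering a single neuron. Define $p^*_k$ and $\mathcal N_{p,k}$ as above, using only networks with inhibitory fan-in at most $k$.

> **Theorem 4 (Pieces versus inhibition).** Let $X\subset\Delta$ be any set of $m\ge2$ points.
>
> **(a)** For $k\ge0$ and $p\ge1$, we have $\log_2\mathcal N_{p,k}(X)\le C_0(k+1)\,p\,d\log m$, with an absolute constant $C_0$. The bound with $k=0$ also holds for ReLU classifiers with at most $p$ occupied activation regions.
>
> **(b)** For $k\ge1$ and every $y$, we have $p^*_k(X,y)\le m/k+2D(X)$.

In the setting of Theorem 3, Lemma 4 below gives $D(X)=O(m^{2/(d+1)})$. For each $k\ge1$ and all but a fraction $2^{-m/2}$ of the labellings, we therefore obtain
$$c\Big(\frac m{k\log m}+m^{\frac2{d+1}}\Big)\le p_k^*(X,y)\le C\Big(\frac mk+m^{\frac2{d+1}}\Big).$$
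On binary inputs, the effect of inhibition is exponential.

> **Corollary 1 (Binary inputs).** Let $X$ consist of the $2^n-2$ non-constant spike patterns in $\{0,T\}^n$, where $T>0$ and $n=d+1$. Every labelling of $X$ is fitted with at most two occupied pieces. With non-negative weights, a fraction $1-o(1)$ of the labellings need $\Omega(2^n/n^2)$ as $n\to\infty$.

### 3.5 Occupied pieces bound the validation error

The count on the training set alone implies nothing about generalisation. To see this, stack the validation points as singletons, followed by the whole training set. If all true labels are $+1$, Theorem 2 gives a network that fits the training set within one piece and misclassifies every validation point.

Counting on both sets does give a bound, and the count needs no validation labels.

> **Corollary 2 (Validation bound).** Draw $m$ training and $m$ validation examples independently from one distribution, with inputs as in Theorem 3. With probability tending to one, every network that fits the training examples has validation error rate at most
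> $$C\,p\,m^{-2/(d+1)},$$
> where $p$ is the number of its pieces occupied by the $2m$ inputs. This is sharp up to a constant for $3\le p\le m^{2/(d+1)}$. For networks with inhibitory fan-in at most $k$, the bound $C(k+1)pd\log(m)/m$ holds in the same sense, for any input distribution.

### 3.6 The answer depends on the count and on the readout

The *output count* [1,3] distinguishes inputs only by the causal sets of the output neurons, those of the neurons in these sets, and so on recursively. It is at most the count of Definition 2, so all our upper bounds on numbers of pieces apply to it. It can, however, miss most of a computation.

> **Proposition 1 (Other conventions).** Let $X\subset\Delta$ be finite.
>
> **(a)** Every labelling of $X$ is fitted by a three-layer network whose output count on $X$ is at most two.
>
> **(b)** For non-negative weights, Theorem 4(a) remains true for the output count.
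>
> **(c)** With an affine readout of the original spike times, one spiking layer and one occupied piece suffice to approximate any real function on $X$ arbitrarily well.

By (b), Corollary 1 holds under either way of counting. Part (c) concerns the shallow architecture used for the correlation experiments in [1].

## 4 Discussion

At unrestricted network size, a small number of causal pieces limits expressivity only for rigid kernels. For nLIF networks with first-to-spike decoding, the strength of this limit is set by inhibition and by the convex geometry of the data. A piece of an excitatory network stores $O(d\log m)$ bits, like a ReLU activation region. With unrestricted inhibition, it stores of the order of an average convex layer of a random sample.

These results are consistent with the correlations observed in [1]. They show that, for LIF neurons or affine readouts, an explanation of those correlations has to involve more than the piece count, such as width, weight magnitudes or the training dynamics. Our constructions use large weights and precise timing, and we do not claim that training finds them. Table 1 summarises the scope.

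**Table 1: Scope of the results.**

| Status | Content |
|---|---|
| **Proved for all kernels of Definition 1** | The dichotomy between rigidity and one-piece universality. |
| **Proved for nLIF networks** | The exact minimal number of occupied pieces, its order on random data, the trade-off with inhibition, and the validation bound. |
| **Left open** | The factor $\log m$ in the trade-off, and versions with bounded weights or noisy spike times. |

## References

[1] D. Dold, P. C. Petersen. Causal pieces: analysing and improving spiking neural networks piece by piece. arXiv:2504.14015.

[2] M. Singh, G. Montúfar, G. Kutyniok. Polyhedral geometry of time-to-first-spike neural networks. arXiv:2609.11227.

[3] D. Dold, D. Elbrächter, P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484.

[4] H. Mostafa. Supervised learning based on temporal coding in spiking neural networks. *IEEE Trans. Neural Netw. Learn. Syst.* 29 (2018).

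[5] J. Göltz et al. Fast and energy-efficient neuromorphic deep learning with first-spike times. *Nat. Mach. Intell.* 3 (2021).

[6] I. M. Comsa et al. Temporal coding in spiking neural networks with alpha synaptic function. *ICASSP* (2020).

[7] W. Maass. Fast sigmoidal networks via spiking neurons. *Neural Comput.* 9 (1997).

[8] A. M. Neuman, D. Dold, P. C. Petersen. Stable learning using spiking neural networks equipped with affine encoders and decoders. arXiv:2404.04549.

[9] W. Maass, M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Inf. Comput.* 153 (1999).

[10] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Netw.* 6 (1993).

[11] R. L. Rivest. Learning decision lists. *Mach. Learn.* 2 (1987).

[12] D. Helmbold, R. Sloan, M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Mach. Learn.* 5 (1990).

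[13] K. Dalal. Counting the onion. *Random Struct. Algorithms* 24 (2004).

[14] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17 (1976).

[15] J. Calder, C. K. Smart. The limit shape of convex hull peeling. *Duke Math. J.* 169 (2020).

[16] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16 (1971).

## Appendix: Mathematical proofs

### A.1 Proof of Theorem 1

We alternate between very weak and very strong synapses. Together they apply a fixed scalar function to small spike-time offsets, and we show that this function can be chosen non-polynomial unless $K$ is rigid.

The weights depend on a parameter $\eta>0$. All $o(\cdot)$ terms refer to $\eta\to0$ and are uniform on $\Omega$. Note that $K$ is locally Lipschitz on $\mathbb R$.

A *clock* is a neuron whose spike time depends neither on the input in $\Omega$ nor on $\eta$. The input $t_0=0$ is a clock. For $r\in(0,\rho)$, a neuron whose only non-zero weight is $1/K(r)$ repeats its input with delay $r$, so clocks can be passed from layer to layer. A layer *carries* $f\in C(\Omega)$ if it contains a clock, firing at some time $c$, and a *signal* neuron firing at $c+\eta f+o(\eta)$.

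**Weak synapses.** Let $r\in(0,\rho)$. Suppose that on input $t\in\Omega$ a neuron driven by a clock at $c$ has potential
$$u(c+s)=K(s)/K(r)+\eta E_\eta(s,t).$$
Assume that $E_\eta$ is uniformly bounded for $s\le r+1$, and converges uniformly for $s$ near $r$ to a continuous function $E$. Since $K$ increases strictly on $[0,\rho)$, the first threshold crossing tends to $s=r$ uniformly. Expanding $K$ at $r$ gives the spike time
$$c+r-\eta\,\frac{K(r)}{K'(r)}\,E(r,t)+o(\eta).\tag{1}$$
We use (1) in two ways.

* *Reading.* Put weights $\eta v_j$ on neurons that fire at $\theta_j+o(1)$, with $\theta_j\in C(\Omega)$. Then $E=\sum_jv_jK(c+s-\theta_j)$. So the next layer can carry any linear combination of the functions $K(c+r-\theta_j)$.
* *Merging.* Suppose that $f_i$ is carried with a clock at $c_i$, where $0<c+r-c_i<\rho$. Add weights $v_i$ and $-v_i$ on its signal and its clock. Then $E=-\sum_iv_iK'(c+s-c_i)f_i$. So the next layer can carry any linear combination of the $f_i$.

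In both cases, an additional weight of order $\eta$ on the driving clock adds an arbitrary constant to the carried function.

**Strong synapses.** From here on, fix $r\in(0,\rho)$ and a Lipschitz constant $M$ of $K$ on $(-\infty,r]$. Put
$$\psi_w(s)=\frac{wK(s)-1}{K'(s)} .$$
For $w_0=1/K(r)$ we have $\psi_{w_0}(r)=0$ and $\psi'_{w_0}(r)=w_0>0$. By continuity there are $J=[r-\gamma,r+\gamma]\subset(0,\rho)$, $I=(-\alpha,\alpha)$ and an open interval $U\subset(0,\infty)$ around $w_0$ such that, for all $w\in U$,
$$\psi_w'>0\text{ on }J,\qquad \psi_w(r+\gamma)>\alpha,\qquad wK(r-\gamma)+M\alpha<1 .$$
The last inequality implies $\psi_w(r-\gamma)<-\alpha$. Hence the inverse $\chi_w=\psi_w^{-1}:I\to J$ exists, and $\chi_w(a)$ is jointly analytic in $(w,a)$.

* *Amplifying.* Suppose that $f:\Omega\to I$ is carried with a clock at $c$. Put weight $1/\eta$ on the signal and $w-1/\eta$ on the clock. Then the neuron fires at
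$$c+\chi_w(f)+o(1).\tag{2}$$

Indeed, its potential is
$$u(c+s)=wK(s)+\frac{K(s-\eta f+o(\eta))-K(s)}{\eta}.$$
For $s\le r-\gamma$ and small $\eta$, this is at most $wK(r-\gamma)+M\alpha<1$. On $J$ it converges uniformly to $1+K'(s)(\psi_w(s)-f)$. This limit is below $1$ before $\chi_w(f)$ and above $1$ after it. As $K'$ and $\psi_w'$ are bounded away from zero on $J$, (2) follows.

Fix $r'\in(r+\gamma,\rho)$. Amplifying and then reading at time $c+r'$ applies the function
$$\varphi_w(a)=K\big(r'-\chi_w(a)\big),\qquad a\in I.$$
Its derivative does not vanish, because $r'-\chi_w(a)\in(0,\rho)$.

**Lemma 1.** *If $\varphi_w$ is a polynomial for every $w\in U$, then $K$ is rigid.*

*Proof.* The sets $\{w\in U:\partial_a^N\varphi_w\equiv0\}$, $N\in\mathbb N$, are relatively closed and cover $U$. By Baire's theorem we may shrink $U$ to an interval on which the degrees are bounded. Then $\partial_w\varphi_w$ is a polynomial too. Differentiating $\psi_w(\chi_w(a))=a$ gives $\partial_w\chi_w=-(K/K')(\chi_w)\,\partial_a\chi_w$. Therefore
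$$R_w(a):=\frac{K(\chi_w(a))}{K'(\chi_w(a))}=-\frac{\partial_w\varphi_w(a)}{\partial_a\varphi_w(a)}$$
is a rational function of $a$.

Choose $w\ne w'$ so close that the open intervals $\chi_w(I)$ and $\chi_{w'}(I)$ overlap. Name them so that $\deg\varphi_w\le\deg\varphi_{w'}$. For $s$ in the overlap and $a=\psi_w(s)$,
$$\psi_{w'}(s)=a+(w'-w)R_w(a)=:Q(a),\qquad \varphi_{w'}(Q(a))=K(r'-s)=\varphi_w(a).$$
Thus $\varphi_{w'}\circ Q=\varphi_w$ as rational functions. Since $\varphi_{w'}$ is not constant, $Q$ has no pole in $\mathbb C$. So $Q$ is a polynomial, and comparing degrees shows that it is affine.

Hence $R_w(a)=\kappa a+\kappa'$ for some constants, which means
$$K=\kappa(wK-1)+\kappa'K'$$
on an interval. By analyticity this holds on $[0,\infty)$. If $\kappa'=0$, evaluation at $0$ gives $\kappa=0$ and then $K\equiv0$, which is excluded. So $\kappa'\ne0$, and differentiating gives $K''=-bK'$ for a constant $b$. ∎

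The next lemma is the smooth case of [10], in the local form that we need.

**Lemma 2.** *Let $\varphi$ be smooth and not a polynomial on an open interval $I$, and let $Z\subset\mathbb R^N$ be compact. Then the functions $\varphi\circ a$, with $a$ affine and $a(Z)\subset I$, span a dense subspace of $C(Z)$.*

*Proof.* For $j\ge0$ choose $a_j\in I$ with $\varphi^{(j)}(a_j)\neq0$. The $j$-th difference quotients of $h\mapsto\varphi(a_j+h\,v\cdot z)$ at $0$ converge to $\varphi^{(j)}(a_j)(v\cdot z)^j$, uniformly in $z\in Z$. Powers of linear forms span the polynomials, which are dense. ∎

**Part (a) for small oscillation.** By Lemma 1, we can fix $w\in U$ such that $\varphi_w$ is not a polynomial. Let $\delta$ be half the length of $\chi_w(I)$, and note that $\delta$ does not depend on $\Omega$ or $g$. Assume that $\max g-\min g\le\delta$, and choose $c_0$ such that $g+c_0$ takes values in $\chi_w(I)$.

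Fix $0<r_0<c'<\rho$ with $r_0$ larger than all input times in $\Omega$. We call the functions $t\mapsto K(r_1-t_j)$, with $r_1\in(r_0,c')$ and $1\le j\le d$, *features*.

The features separate the points of $\Omega$. Otherwise there would be $t_j<t_j'$ with $K(r_1-t_j)=K(r_1-t_j')$ for all $r_1\in(r_0,c')$. Analytic continuation to $r_1=t_j'$ would then give $K(t_j'-t_j)=0$, contradicting positivity.

By the Stone–Weierstrass theorem and Lemma 2, $\psi_w(g+c_0)$ is a uniform limit of functions
$$f=\sum_iv_i\varphi_w(a_i),$$
where each $a_i:\Omega\to I$ is an affine combination of finitely many features. Sufficiently good approximants $f$ take values in $I$. For such an $f$, we build five layers.

1. Layer 1 reads the inputs and carries the features, with clocks in $(r_0,c')$.
2. Layer 2 merges them and carries the $a_i$, with a clock at $c'$.
3. Layer 3 amplifies the $a_i$, and also contains a clock at $c'+r$.
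4. Layer 4 reads layer 3 and carries $f$, with a clock at $c'+r'$.
5. Layer 5 amplifies $f$ and fires at $c'+r'+\chi_w(f)+o(1)$.

The output is arbitrarily close to $g+(c_0+c'+r')$. For small $\eta$, every neuron fires after all neurons of the preceding layer. So $\Omega$ lies in one piece.

For a labelling $y$ of a finite set, take that set as $\Omega$ and choose $f$ with sign $-y$. As second output, add a clock at $c'+r'+\chi_w(0)$. This network fits $y$ with one piece.

**Part (a) in general.** Choose $q\in\mathbb N$ with $(\max g-\min g)/q<\delta$. We use $q$ blocks of five layers. The output $\Phi_i$ of block $i$ will approximate $ig/q+b_i$, for a constant $b_i$ that is independent of the accuracy. The first block is the network above for $g/q$.

Add to layer 5 a clock at $c'+r'+\beta$, and repeat it with delay $\beta$ in every later hidden layer, where $0<5q\beta<r-\gamma$. These clocks all fire before $c'+r'+r-\gamma$, and $\Phi_1$ fires no earlier than this. Let $e_i$ be the time of the added clock in layer $5i$.

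Block $i+1$ takes $\Phi_i$ as its reference input and $e_i$ as its only other input. The range of $e_i-ig/q-b_i$ lies in the interior of a compact interval of negative numbers of length at most $i\delta$. On this interval, the target $t_1\mapsto-t_1/i$ has oscillation at most $\delta$. By the previous step and time-shift equivariance, the block can approximate
$$\Phi_i+(\Phi_i-e_i)/i+\text{const}.$$
This is arbitrarily close to $(i+1)g/q+b_{i+1}$ for a suitable constant $b_{i+1}$.

From layer 6 on, the causal set of each added clock is its predecessor alone. Every other neuron fires after the whole preceding layer. So $\Omega$ still lies in one piece.

**Part (b).** LIF kernels are bounded, globally Lipschitz, and strictly log-concave on $(0,\infty)$. For fixed $r_1\neq r_2$ in $(r_0,c')$, the ratio $K(r_1-t_j)/K(r_2-t_j)$ is therefore strictly monotone in $t_j<r_0$. So the $2d$ features with read times $r_1,r_2$ define a map $z$ that is injective on $\Omega$. It sends *all* inputs with $t_0=0$ into a compact cube $Z$.

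By Tietze's theorem, $g=G\circ z$ on $\Omega$ for some $G\in C(Z)$ with values in $[\min g,\max g]$. Run the construction for $G$, applying Lemma 2 on all of $Z$. In layer 1, the expansion (1) is uniform over all inputs with $t_0=0$, because $K$ is bounded and Lipschitz. The later estimates depend on the input only through $z\in Z$, up to uniformly small errors. Hence no causal set beyond layer 1 ever changes.

Layer 1 has $2d+2$ neurons, each with at most $2^{d+1}$ causal sets. Time-shift invariance extends the resulting bound to $\mathbb R^{d+1}$.

**Part (c).** Let a neuron fire at $t^*$ with causal set $\mathcal C$, and write $w(\mathcal C)=\sum_{j\in\mathcal C}w_j$. If $b\neq0$, then just before $t^*$,
$$u(t)-1=\Big(\frac Abw(\mathcal C)-1\Big)-e^{-bt}\,\frac Ab\sum_{j\in\mathcal C}w_je^{bt_j}.$$
This expression is negative before $t^*$ and vanishes at $t^*$, so the bracket is non-zero. Thus $e^{bt^*}$ is linear in the $e^{bt_j}$, with coefficients determined by $\mathcal C$. If $b=0$, the same reasoning gives $w(\mathcal C)>0$ and $t^*=(A^{-1}+\sum_{\mathcal C}w_jt_j)/w(\mathcal C)$. Composing over the layers proves (c). ∎

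### A.2 Elementary facts about nLIF neurons

From now on, "time" means exponential time $z\in(0,\infty]$. A neuron with presynaptic times $z_j$ fires at the first positive zero of
$$F(z)=z(u-1)=\sum_jw_j(z-z_j)_+-z ,$$
and $F$ is negative before that zero. If the causal set is $\mathcal C\ne\emptyset$, the slope of $F$ just before the zero is $w(\mathcal C)-1>0$. The spike time is then
$$\lambda_{\mathcal C}=\frac{\sum_{j\in\mathcal C}w_jz_j}{w(\mathcal C)-1}.\tag{3}$$
So a causal pattern assigns an affine function on $\Delta$ to each firing neuron. This function is determined by the neuron's causal set and those in earlier layers, and it equals the spike time on the piece.

**(E) Excitation.** Let $a_j\ge0$, not all zero, and suppose that $\lambda=\sum_ja_jz_j$ is finite and exceeds every $z_j$ with $a_j>0$. Then $\sum_ja_j>1$, and the weights $w_j=a_j/(\sum_ia_i-1)$ make the neuron fire at $\lambda$. This is because $F(\lambda)=0$, and the potential increases strictly once it is positive.

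In particular, a single synapse can multiply a spike time by any factor greater than $1$. Also, a first-layer neuron can realise any affine function that is at least $1$ on $\Delta$, with all inputs in its causal set.

**(V) Veto.** Suppose that $F<0$ on $(0,\lambda)$ and $F(z)=B(z-\lambda)$ for $z\ge\lambda$, with $B>0$. Add further inputs, called *vetoes*, each with weight $-B$. If none arrives before $\lambda$, the neuron still fires at $\lambda$. If one arrives at $z'<\lambda$, the neuron is silent. Indeed, the new function is negative on $(0,\lambda)$ and at most $B(z'-\lambda)<0$ afterwards.

### A.3 Proof of Theorem 2

**Causal pieces form a stacking.** List the neurons layer by layer. For each neuron, order its non-empty causal sets by cardinality, breaking ties arbitrarily, and put the empty set last. Order the patterns lexicographically. We claim that a point $x$ in the convex hull of the piece with pattern $\pi$ has a pattern no later than $\pi$.

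Suppose the two patterns differ, and let $v$ be the first neuron at which they do. Let $\mathcal C$ be its causal set in $\pi$. If $\mathcal C=\emptyset$, the claim is immediate.

Otherwise, let $\lambda_j$ and $\lambda_v$ be the functions that $\pi$ assigns to the presynaptic neurons and to $v$, with $\lambda_j=\infty$ for silent neurons. The inequalities
$$\lambda_v>0,\qquad\lambda_j<\lambda_v\ \ (j\in\mathcal C),\qquad\lambda_j\ge\lambda_v\ \ (j\notin\mathcal C)$$
hold on the piece, and hence at $x$. Since the patterns agree in earlier layers, the presynaptic times at $x$ are the $\lambda_j(x)$. By (3), $F(\lambda_v(x))=0$.

So on input $x$, the neuron $v$ fires no later than $\lambda_v(x)$. Its causal set is a non-empty subset of $\mathcal C$ and differs from $\mathcal C$, so it comes earlier in the order. This proves the claim.

The occupied pieces, in this order, therefore form a stacking. On each piece, each output time is affine or identically infinite. So the stacking is compatible with the labels that the network produces.

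**Every stacking is realised.** Let $(X_1,\dots,X_p)$ be compatible with $y$, with $|g_i|\le1$ on $\Delta$. For each $i$ and each point $\xi$ in a later part, choose an affine function $h$ with $h>0$ on $X_i$, $h(\xi)<0$, and $|h|\le\frac12$ on $\Delta$. Let $H_i$ be the set of these functions. For $0\le\varepsilon\le\frac12$, put $\lambda_i=2i-\varepsilon g_i$.

We construct a second-layer neuron that fires at $\lambda_i$ on $X_i$. Its inputs arrive in the disjoint windows $(2i-1,2i+1)$. Window $i$ contains one excitatory spike at an affine time $e_i$, and vetoes at the times $2i+h$ for $h\in H_i$. By (E), the first layer can produce all these spikes with a single causal pattern.

Starting from $F_0(z)=-z$, define
$$F_i(z)=F_{i-1}(z)+A_i(z-e_i)_+-B_i\sum_{h\in H_i}(z-2i-h)_+ .$$
For $z\ge2i-1$, the function $F_{i-1}$ is jointly affine in $z$ and $x$. Let $S_{i-1}$ be its slope in $z$. We set
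$$e_i=\lambda_i+F_{i-1}(\lambda_i)/A_i,\qquad B_i=S_{i-1}+A_i .$$
Here $A_i>0$ is so large that $B_i>0$ and $|e_i-2i|<1$ for all $x\in\Delta$ and all $\varepsilon\in[0,\frac12]$. Thus $A_i$ and $B_i$ do not depend on $\varepsilon$, while $e_i$ is affine in $x$ and continuous in $\varepsilon$.

Suppose that at some input, $F_{i-1}$ is negative on all of $(0,\infty)$. Then $e_i<\lambda_i$. The function $F_{i-1}+A_i(z-e_i)_+$ is negative up to $e_i$ and equals $B_i(z-\lambda_i)$ afterwards, so (V) applies. If no veto of window $i$ precedes $\lambda_i$, the neuron fires at $\lambda_i$, before any later window begins. Otherwise $F_i$ is again negative everywhere.

For small $\varepsilon$, a point of $X_j$ has an early veto in every window $i<j$, and none in window $j$. So the neuron fires at $\lambda_j$ on $X_j$.

Take two such neurons as outputs, the first with a small $\varepsilon>0$ and the second with $\varepsilon=0$. They share the vetoes, and each has weight zero on the excitatory inputs of the other. On $X_j$, the first fires earlier exactly when $g_j>0$, so the network fits $y$.

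At $\varepsilon=0$ we have $e_j<2j<2j+h$ on the finite set $X_j$, for all $h\in H_j$. For small $\varepsilon$, both causal sets on $X_j$ therefore consist of windows $1,\dots,j-1$ and the two excitatory inputs of window $j$. Hence the pieces induce exactly the partition $(X_1,\dots,X_p)$. Since every stacking is compatible with a constant labelling, this also proves the first assertion of the theorem.

The bound $D(X)+1$ is a special case of the following lemma.

**Lemma 3.** *Every labelling of $r$ consecutive convex layers of $X$ extends to a labelling of $X$ with $p^*\le r+1$. Its extension by $+1$ has $p^*\le r+2$.*

*Proof.* Number the layers $\Lambda_1,\dots,\Lambda_r$ from the inside out, and put $\Lambda_0=\Lambda_{r+1}=\emptyset$. For $1\le i\le r+1$, let $X_i$ consist of the points of $\Lambda_{i-1}\cup\Lambda_i$ with label $(-1)^{i-1}$. Add all points of deeper layers to $X_1$, with label $+1$.

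For $i\le r$, the set $X_i$ lies in $\Lambda_i$ and deeper layers. A point of $\Lambda_i$, or of a layer further out, is a vertex of the convex hull of its own layer and all deeper ones. It therefore lies in $\operatorname{conv}(X_i)$ only if it belongs to $X_i$. All points of later parts are of this kind, and so are the remaining outer points.

So we obtain a stacking with constant labels on each part if we add the outer points to $X_{r+1}$, with label $(-1)^r$. The same holds if we make them a new last part with label $+1$. Empty parts are dropped. ∎

### A.4 Proof of Theorem 3

Identify $\Delta$ isometrically with a subset of $\mathbb R^d$. Constants may depend on $d$ and on the density bound.

The next estimate is of the type proved by Dalal [13]; see also [15]. We include a short proof of the form we need.

**Lemma 4.** *With probability tending to one, $D(X)\le Cm^{2/(d+1)}$.*

*Proof.* Place the origin so that $1\le|x|\le3$ on $\Delta$. Start at a point $\xi_0$ of the innermost layer. A point $\xi_i$ that is not in the outermost layer lies in the convex hull of the next layer outwards. That layer therefore contains a point $\xi_{i+1}$ with
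$$\langle\xi_{i+1}-\xi_i,\xi_i\rangle\ge0.\tag{4}$$
Hence $X$ contains a chain of $D(X)$ distinct points satisfying (4).

For any chain satisfying (4), write $\xi_{i+1}-\xi_i=a\,\xi_i/|\xi_i|+v$ with $a\ge0$ and $v\perp\xi_i$. Then
$$\delta_i:=|\xi_{i+1}|^2-|\xi_i|^2\ge2a+|v|^2,\qquad\sum_i\delta_i\le8 .$$
For $\beta>0$ and fixed $\xi_i$, integrate $e^{-\beta\delta_i}$ against the density over all $\xi_{i+1}$ satisfying (4). The result is at most
$$C\int_0^\infty e^{-2\beta a}\,da\int_{\mathbb R^{d-1}}e^{-\beta|v|^2}\,dv=C_1\beta^{-(d+1)/2}.$$
Every chain satisfies $1\le e^{8\beta}\prod_ie^{-\beta\delta_i}$. So the expected number of chains of $r+1$ distinct sample points is at most
$$m\,e^{8\beta}\big(C_1m\beta^{-(d+1)/2}\big)^r.$$
For $\beta=(eC_1m)^{2/(d+1)}$ and $r=\lceil9\beta\rceil$, this is at most $me^{-\beta}\to0$. ∎

**Lemma 5.** *Let $T(X)$ be the number of sets $X\cap P$ with $P$ convex. With probability tending to one, $\log T(X)\le Cm^{(d-1)/(d+1)}$.*

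*Proof.* We use Bronshtein's theorem [14]: for $d\ge2$ and small $\epsilon>0$, the non-empty compact convex subsets of a fixed ball in $\mathbb R^d$ have an $\epsilon$-net, in the Hausdorff metric, of cardinality at most $\exp(C\epsilon^{-(d-1)/2})$.

Apart from the empty intersection, we may replace $P$ by $\operatorname{conv}(X\cap P)$. Suppose that $P$ is within distance $\epsilon$ of the net element $P_0$. Then the two sets agree outside the band
$$B(P_0)=\{x:\operatorname{dist}(x,\partial P_0)\le\epsilon\}.$$
For points outside $P_0$, this is clear. If a point of $P_0\setminus B(P_0)$ were not in $P$, moving it along a separating normal would give a point of $P_0$ at distance more than $\epsilon$ from $P$. Hence
$$T(X)\le1+\sum_{P_0}2^{|X\cap B(P_0)|}.$$
Convex subsets of a fixed ball have uniformly bounded surface area, so each band has probability at most $C\epsilon$. Therefore
$$\mathbb E\,T(X)\le1+\exp(C\epsilon^{-(d-1)/2})\,(1+C\epsilon)^m .$$
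Take $\epsilon=m^{-2/(d+1)}$ and apply Markov's inequality. ∎

We now prove the theorem on the events of Lemmas 4 and 5.

A stacking is determined by the sets $X\cap\operatorname{conv}(X_i)$. A compatible labelling is then determined by the sets $X\cap\{g_i>0\}$. By Theorem 2,
$$\mathcal N_p(X)\le\min\{2^m,\;T(X)^{2p}\}\qquad\text{for all }p\ge1.$$
This gives the upper bound on the capacity. It also gives $\mathcal N_p(X)\le2^{m/2}$ for $p\le cm^{2/(d+1)}$, which is the lower bound on $p^*$.

The upper bound on $p^*$ follows from $p^*\le D(X)+1$.

Finally, divide the $D=D(X)$ layers into $\lceil D/(p-1)\rceil$ blocks of at most $p-1$ consecutive layers. One block contains at least $\frac m2\min\{1,(p-1)/D\}$ points. By Lemma 3, every labelling of these points is realised with at most $p$ pieces. This gives the lower bound on the capacity. ∎

### A.5 Proof of Theorem 4

**Part (a).** We show that the labels are determined by comparisons between $O((k+1)p)$ affine functions, however large the network is.

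Consider a neuron with given presynaptic times. Let $\mathcal C$ be a set of firing presynaptic neurons with $w(\mathcal C)>1$, and define $\lambda_{\mathcal C}$ by (3). Call $\mathcal C$ *admissible* if, for every $j$ with $w_j<0$,
$$z_j<\lambda_{\mathcal C}\iff j\in\mathcal C .$$

**Lemma 6.** *If $\mathcal C$ is admissible, the neuron fires no later than $\lambda_{\mathcal C}$.*

*Proof.* First, $\lambda_{\mathcal C}>0$. This follows from admissibility if $\mathcal C$ contains an inhibitory input, and from (3) otherwise.

Next, $w_j(\lambda_{\mathcal C}-z_j)_+$ is at least $w_j(\lambda_{\mathcal C}-z_j)$ for $j\in\mathcal C$, and at least $0$ for $j\notin\mathcal C$. This is clear for $w_j\ge0$, and holds with equality for $w_j<0$. Summing gives $F(\lambda_{\mathcal C})\ge0$. ∎

The true causal set of a firing neuron is admissible. Suppose we know that the true causal set is one of $r$ distinct candidates, each of which is empty or has total weight above $1$. It can then be identified in two steps.

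1. By Lemma 6, the spike time $z^*$ is the least $\lambda_{\mathcal C}$ over the admissible non-empty candidates. If there is no such candidate, the neuron is silent.
2. The non-empty candidates can be distinguished by a binary tree with at most $r-1$ questions of the form "is $j$ in the set?". Each question is answered by comparing $z_j$ with $z^*$.

These steps use only comparisons among at most $k+2r-1$ quantities. They are the inhibitory spike times, the values $\lambda_{\mathcal C}$, and the times occurring in the questions.

Now arrange the occupied patterns in a tree. The root holds all of them. A node with several patterns is split according to the causal set of the first neuron at which they disagree. On the data belonging to this node, the presynaptic times of that neuron are fixed affine functions or $\infty$.

If the node has $r\ge2$ children, the correct child is therefore found by comparisons among at most $k+2r-1\le(k+3)(r-1)$ affine functions. The numbers $r-1$ sum to at most $p-1$ over the tree. At each leaf, the label is found by comparing one further affine function with zero.

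So the labelling is determined by the following data, where $M=(k+4)p$.

* A discrete description of the trees, of the role of each function, and of which inhibitory inputs belong to which candidate. It has $O(M)$ entries of $O(\log M)$ bits each.
* The outcomes of all pairwise comparisons among $M$ affine functions at the $m$ data points.

The comparison outcomes are the signs of at most $mM^2$ linear functionals of the $M(d+1)$ coefficients. By the standard bound for hyperplane arrangements, $H$ linear functionals on $\mathbb R^N$ have at most $\sum_{i\le N}2^i\binom Hi\le(2H+1)^N$ sign vectors in $\{-,0,+\}^H$. Hence
$$\log_2\mathcal N_{p,k}(X)\le O(M\log M)+M(d+1)\log_2(2mM^2+1).$$
This proves the claim if $M\le m$. For $M>m$, it follows from $\mathcal N_{p,k}\le2^m$.

For a ReLU network, build the same tree from the activation patterns. Each split is decided by the sign of one affine function, so the same count applies.

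**Part (b).** Go through the convex layers from the outside in. Split each by label, and then into groups of at most $k$ points. This gives groups $Y_1,\dots,Y_q$ with constant labels, where $q\le m/k+2D(X)$. Write $Y_{\ge i}=Y_i\cup\dots\cup Y_q$.

For $\ell<q$ and $\xi\in Y_\ell$, choose an affine function $h_\xi$ with $h_\xi(\xi)<0$ and $h_\xi>0$ on $Y_{\ge\ell+1}$. The functions $1+x_j$, $0\le j\le d$, form a basis of the affine functions on $\Delta$, and their sum is the constant $d+2$. After scaling $h_\xi$ down, we may therefore assume that $|h_\xi|<\frac12$ and that $1+h_\xi$ is a positive combination of the $1+x_j$.

For $1\le\ell\le q$, layer $\ell$ of the network contains the following neurons.

* *Carriers*, if $\ell<q$, firing at $2\cdot10^\ell(1+x_j)$ for $0\le j\le d$.
* *Vetoes*, if $\ell<q$, firing at $10^\ell(1+h_\xi)$ for $\xi\in Y_\ell$.
* *Flags* $1,\dots,\ell$. On the data, flag $i$ fires exactly on $Y_{\ge i}$, at time $2^{\ell-i}10^{i-1}\le10^{\ell-1}$.

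The first layer exists by (E). All spikes of layer $\ell$ occur before $4\cdot10^\ell$, while the carriers and vetoes of layer $\ell+1$ are due after $5\cdot10^\ell$. So (E) produces the latter from the carriers of layer $\ell$.

Old flags are copied with factor $2$. The new flag $\ell+1$ is driven by flag $\ell$ with factor $10$, so it is due at $10^\ell$. It also receives the at most $k$ vetoes of layer $\ell$. By (V), it fires exactly on $Y_{\ge\ell}\setminus Y_\ell=Y_{\ge\ell+1}$.

We check that all causal sets are constant on each group. In layer 1, they contain all inputs. A carrier or veto in layer $\ell+1$ has all firing neurons of layer $\ell$ in its causal set. A firing flag in layer $\ell+1$ precedes all carriers and vetoes of layer $\ell$. For an old flag, this is because $2\cdot10^{\ell-1}<10^\ell/2$. For the new flag, it is because no veto was early. Finally, all flag times are constant on each group.

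Layer $q$ contains only flags. We append three layers.

1. The first delays all firing flags to a common time.
2. In the second, neuron $i$ has weight $2$ from flag $i$ and, if $i<q$, weight $-2$ from flag $i+1$. It fires exactly on $Y_i$.
3. In the third, each output has weight $2$ from the neurons whose group bears its label.

Exactly the correct output fires. The spike times in these layers are constant on each group. So at most $q$ pieces are occupied, and the inhibitory fan-in is at most $k$. ∎

### A.6 Proofs of the corollaries and of Proposition 1

**Corollary 1.** Before normalisation, the inputs lie in $\{1,\beta\}^n$ with $\beta=e^{T/\tau_{\rm s}}>1$. For a non-empty proper set $S$ of coordinates, consider the linear form
$$\sum_{i\in S,\,j\notin S}(\beta x_j-x_i).$$
It is non-negative on all inputs, and it vanishes only at the input that equals $\beta$ exactly on $S$. So the normalised inputs are distinct and in convex position, and Theorem 2 gives $p^*\le2$.

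Theorem 4(a), with $k=0$, $d=n-1$ and $m=2^n-2$, shows that at most $2^{m/2}$ labellings are fitted with $c2^n/n^2$ pieces, for a small absolute constant $c$. ∎

**Corollary 2.** We use the permutation argument of [16]. Condition on the unordered collection of $2m$ examples, and let $X$ be its set of inputs. If a fixed labelling of $X$ makes $e$ errors, they all fall into the validation half with probability at most $2^{-e}$.

Take a union bound over $p\ge1$ and over the labellings counted by $\mathcal N_p(X)$. With probability at least $1-\sum_{p\ge1}m^{-p}$, each such labelling without training errors has at most
$$\log_2\mathcal N_p(X)+p\log_2m$$
validation errors. The upper bound on $\mathcal N_p$ from Appendix A.4 gives the first claim. For bounded inhibitory fan-in, use the threshold $\log_2\mathcal N_{p,k}(X)+(p+k)\log_2m$, a union bound over $p$ and $k$, and Theorem 4(a).

For sharpness, let all true labels be $+1$. Some block of at most $p-2$ consecutive convex layers of $X$ contains at least $\frac m2\min\{1,(p-2)/D(X)\}$ validation inputs. Label these $-1$ and all other points $+1$. By Lemma 3, a network with at most $p$ occupied pieces produces this labelling. It fits the training examples, and by Lemma 4 its validation error rate is at least $c\,p\,m^{-2/(d+1)}$. ∎

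**Proposition 1(a).** Let $m=|X|$. Constant labellings are fitted with one piece by Theorem 2, so assume that both labels occur. Stack the negative points as singletons, followed by the set of positive points. Use the second-layer neuron of Appendix A.3 with $\varepsilon=0$, omitting the last window. On $X$, it fires exactly at the negative points, no later than $2m$.

Add a first-layer neuron firing at time $1$, and use it to drive a second-layer clock at $2m+2$. This clock fires after the whole first layer. In the third layer, let the first output be driven by the clock and vetoed by the other second-layer neuron. Let the second output have zero weights.

On negative points, both outputs are silent. On positive points, the causal set of the first output is the clock alone, whose own causal subnetwork is constant. So the network fits the labelling, and its output count is two.

**Proposition 1(b).** With non-negative weights, the admissibility condition of Lemma 6 is empty, and the coefficients in (3) are non-negative. By induction over the layers, the spike time of a neuron at any $x\in\Delta$ is at most the function that any realised pattern assigns to it.

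For an output neuron, this function depends only on its causal subnetwork. If the output count on $X$ is at most $p$, each output time on $X$ is therefore a minimum of at most $p$ affine functions, or identically infinite. The sign-vector count of Appendix A.5 applies with $M=2p$.

**Proposition 1(c).** By (E), a first layer with a single causal pattern can produce the original spike times $\tau_{\rm s}\log a(x)$, for any finitely many affine functions $a$ with values in $(1,3)$ on the closure of $\Delta$. Their linear combinations are dense by Lemma 2, applied with $\varphi=\log$. ∎
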